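\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}[section]
\newcommand{\dd}{\,\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bU}{\mathbf U}
\newcommand{\bL}{\mathbf L}
\newcommand{\bV}{\mathbf V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uip}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bfseries Stochastic Riccati equations with jumps under uniform convexity: A short proof by inversion between jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
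\maketitle

\noindent{\bf Abstract:}
Consider a stochastic linear-quadratic problem with bounded random coefficients, Poisson jumps of finite intensity, and a uniformly convex cost. Ding, Wen, Xiong, and Zhang proved that its stochastic Riccati equation with jumps (SRE-J) has a maximal strongly regular solution, which represents the value at every stopping time and puts the optimal control in feedback form. We give a short proof of this theorem under the same hypotheses. The new step is a Hilbert space argument showing that the optimal state matrix cannot become singular before the next jump. Restarting this matrix at each jump time gives a formula for the value matrix, and the formula shows that it is an It\^o process. We need no aggregation theorem, no Doob--Meyer decomposition of the value, no measure-valued drift, and no spike variation. We also give a two-dimensional example with two strongly regular solutions, which answers a question of the same authors.

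\section{Introduction}

\subsection{Problem formulation}

Let $W$ be a one-dimensional Brownian motion and $N$ an independent Poisson random measure with mark space $Z$ and intensity $\lambda(\mathrm dz)\dd s$, where $\lambda(Z)<\infty$. Write $\widetilde N$ for the compensated measure and $\mathbb F=\{\mathcal F_t\}$ for the augmented filtration generated by $W$ and $N$. Let $\mathcal T$ be the set of stopping times with values in $[0,T]$. An \emph{initial pair} $(\sigma,\xi)$ consists of $\sigma\in\mathcal T$ and $\xi\in L^2_{\mathcal F_\sigma}(\Omega;\mathbb R^n)$. The state equation is
\begin{equation}\label{state}
\mathrm dX=(AX_-+Bu)\dd s+(CX_-+Du)\dd W+\int_Z(EX_-+Fu)\,\widetilde N(\mathrm ds,\mathrm dz),
\qquad X(\sigma)=\xi,
\end{equation}
where $X_-(s)=X(s-)$. The control $u$ ranges over the space $\mathcal U[\sigma,T]$ of predictable $\mathbb R^m$-valued processes with $\EE\int_\sigma^T|u|^2\dd s<\infty$. With $\ell(s,x,u)=\ip{Q(s)x}{x}+2\ip{S(s)x}{u}+\ip{R(s)u}{u}$, the conditional and expected costs are
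\[
\widehat J(\sigma,\xi;u)=\EE\Big[\ip{GX(T)}{X(T)}+\int_\sigma^T\ell(s,X,u)\dd s\,\Big|\,\mathcal F_\sigma\Big],
\qquad J(\sigma,\xi;u)=\EE\,\widehat J(\sigma,\xi;u).
\]

\textbf{Problem (SLQ-J):} Minimize $J(\sigma,\xi;u)$ over $u\in\mathcal U[\sigma,T]$.

\smallskip
We put $\widehat V(\sigma,\xi)=\operatorname*{ess\,inf}_u\widehat J(\sigma,\xi;u)$. All data are bounded and may be random. The weights may be indefinite, but $J(0,0;\cdot)$ is assumed to be uniformly convex; see (H1)--(H3) below.

\subsection{Background and a motivating example}

The SRE-J is the following backward equation for symmetric matrices $(P,\Lambda,\zeta)$:
\begin{equation}\label{SREJ}
\mathrm dP=-\big(\Gamma-\widehat S^\top\widehat R^{-1}\widehat S\big)\dd s+\Lambda\dd W+\int_Z\zeta\,\widetilde N(\mathrm ds,\mathrm dz),\qquad P(T)=G,
\end{equation}
where
\begin{equation}\label{coeff}
\begin{aligned}
\Gamma&=A^\top P_-+P_-A+Q+C^\top P_-C+C^\top\Lambda+\Lambda C
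+\int_Z\big[\zeta E+E^\top\zeta+E^\top(P_-+\zeta)E\big]\dd\lambda,\\
\widehat S&=S+B^\top P_-+D^\top\Lambda+D^\top P_-C+\int_Z\big[F^\top\zeta+F^\top(P_-+\zeta)E\big]\dd\lambda,\\
\widehat R&=R+D^\top P_-D+\int_ZF^\top(P_-+\zeta)F\dd\lambda .
\end{aligned}
\end{equation}

For Brownian noise and positive weights, the solvability question goes back to Bismut~\cite{Bis}. Tang answered it in~\cite{T03} by inverting the optimal state matrix $\bX$, and again in~\cite{T15} by dynamic programming. Sun, Xiong, and Yong~\cite{SXY} carried the first method over to uniformly convex costs. They obtain the invertibility of $\bX$ from a stopped control problem and the continuity of $P$. Zhang, Dong, and Meng~\cite{ZDM} carried the second method over to jumps, with positive weights.

Ding, Wen, Xiong, and Zhang~\cite{DWXZ} treated jumps and indefinite weights together. They set the first method aside because of the following example.

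\begin{exam}[{\cite[Example 1.2]{DWXZ}}]\label{ex:singular}
Take $n=m=1$, $\lambda(Z)=\frac12$, $B=F=R=1$, $Q=G=2$, and all other data zero. The optimal feedback is $u=-X_-$. Hence $\bX(s)=e^{-s/2}\one_{\{s<T_1\}}$, where $T_1$ is the first jump time.
\end{exam}

The proof in~\cite{DWXZ} therefore starts from the family of values at stopping times and aggregates it into a semimartingale. The drift of this semimartingale is at first only a measure. The bound $\widehat R\ge\varepsilon I_m$ is then extracted by spike variations with fourth-moment estimates, and a further argument identifies the measure.

In Example~\ref{ex:singular}, however, $\bX$ stays away from zero until the jump. This suggests a question.

\smallskip
\textbf{(Q)} \emph{Can one show, knowing nothing about $P$ or the Riccati equation, that $\bX$ never degenerates before the next jump?}

\subsection{Main results}

Under (H1)--(H3) the answer is yes, for a simple reason. The optimal control solves a coercive linear equation in a Hilbert space, so it converges strongly along any increasing sequence of initial times. If $\det\bX$ decreased continuously to zero, it would be halved infinitely often on shrinking intervals. The optimal state matrices restarted on these intervals would have determinant $\frac12$ at the right endpoints, and yet would converge to $I_n$.

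The paper contains the following.
\begin{enumerate}[label=(\roman*)]
\item We prove that $\bX$ is invertible up to the next jump (Proposition~\ref{prop:inv}) and deduce that the value matrix is an It\^o process (Proposition~\ref{prop:ito}).
\item We derive the whole of \cite[Theorem 5.2]{DWXZ}, with no condition on $I_n+E$ (Theorem~\ref{thm:main}). Since the drift is a function from the outset, identifying it is a matter of pointwise linear algebra. The tools are the $L^2$ estimate for \eqref{state}, martingale representation, and basic It\^o calculus.
\item We show that the admissibility condition in the uniqueness part of that theorem cannot be removed (Example~\ref{ex:nonunique}). This settles the question in \cite[Remark 5.11]{DWXZ}. The example plays no part in the proof.
\end{enumerate}

\subsection{Recent related work}

Ma and Meng~\cite{MM} and Ma, Liu, and Meng~\cite{MLM} solve the SRE-J under the extra assumption that $|\det(I_n+E)|$ is bounded away from zero. The argument of~\cite{MLM} is the closest to our Section~\ref{sec:riccati}. It takes the value semimartingale from~\cite{MM}, tests its drift with constant controls through the inverse of the uncontrolled flow, and then uses optimal trajectories restarted between jumps. \emph{The comparison with the weight $R-\eta I_m$ in Lemma~\ref{lem:pos} is due to Ma, Liu, and Meng}~\cite[proof of Proposition 2]{MLM}. Our proof does not need their imported construction, the inverse uncontrolled flow, or the singular part of the drift.

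Several other ingredients are known. Testing the drift with constant controls appears in~\cite{T15,ZDM}, and Zhang, Yang, and Meng~\cite{ZYM} use it for degenerate Brownian problems, where a singular drift does occur. The Hilbert space formulation follows~\cite{SXY,DWXZ}. Formula \eqref{Pdef} is a symmetric, piecewise version of the formula $P=\mathbf Y\bX^{-1}$ of~\cite{T03,SXY}, and working between successive jumps is common to~\cite{ZDM,DWXZ,MLM}. Lemma~\ref{lem:jump} is the compensation argument of~\cite{DWXZ,MLM}, and Lemma~\ref{lem:L2} condenses the energy estimate of~\cite{DWXZ}. What we add is the direct proof of invertibility in Section~\ref{sec:inv}, and its use to construct the value process.

\subsection{Organization}

Section~\ref{sec:prelim} lists the hypotheses and the standard facts we use. Section~\ref{sec:open} solves the open-loop problem. Section~\ref{sec:flow} proves invertibility and constructs $P$. Section~\ref{sec:riccati} states and proves the main theorem. Section~\ref{sec:example} contains the example, and Section~\ref{sec:concl} concludes.

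\section{Notation and Preliminaries}\label{sec:prelim}

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $|\cdot|$ for the Frobenius norm, and $\EE_\sigma=\EE[\,\cdot\mid\mathcal F_\sigma]$. The atoms of $N$ are $(T_j,Z_j)$, $j\ge1$, in order of time, and $T_0=0$. ``Almost everywhere'' refers to $\mathrm ds\otimes\mathrm d\mathbb P$, or to $\mathrm ds\otimes\mathrm d\mathbb P\otimes\mathrm d\lambda$ for functions of $z$. The spaces of predictable processes that are square integrable for these two measures are $L^2_{\mathbb F}$ and $G^2_{\mathbb F}$. Constants $K$ depend only on the data, never on an initial pair.

The following hypotheses, which are those of~\cite{DWXZ}, are in force throughout.
\begin{enumerate}[label=\bfseries(H\arabic*)]
\item The coefficients $A,C,E$ (of size $n\times n$) and $B,D,F$ (of size $n\times m$) are bounded and predictable. Only $E$ and $F$ depend on $z$.
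\item The weights $Q\in\mathbb S^n$, $S\in\mathbb R^{m\times n}$, $R\in\mathbb S^m$ are bounded and predictable, and $G\in\mathbb S^n$ is bounded and $\mathcal F_T$-measurable.
\item For some $\varepsilon>0$, we have $J(0,0;u)\ge\varepsilon\,\EE\int_0^T|u|^2\dd s$ for all $u\in\mathcal U[0,T]$.
\end{enumerate}

Equation \eqref{state} has a unique c\`adl\`ag solution; see, e.g.,~\cite{TL}. The inequalities of Doob and Gronwall, applied to $X-\xi$, give
\begin{equation}\label{est}
\EE\sup_{\sigma\le s\le\tau}|X(s)-\xi|^2\le K\,\EE\int_\sigma^\tau\big(|\xi|^2+|u|^2\big)\dd s,
\qquad \sigma\le\tau\ \text{ in }\mathcal T.
\end{equation}

An \emph{It\^o process} is an adapted c\`adl\`ag process $Y$ of the form
\begin{equation}\label{itoproc}
\mathrm dY=\alpha\dd s+\Lambda\dd W+\int_Z\zeta\,\widetilde N(\mathrm ds,\mathrm dz),
\qquad \int_0^T\Big(|\alpha|+|\Lambda|^2+\int_Z|\zeta|\dd\lambda\Big)\dd s<\infty\ \text{ a.s.},
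\end{equation}
with predictable integrands. These are unique a.e., and $\alpha$ is called the \emph{drift}. We use two standard facts.
\begin{enumerate}[label=\bfseries(F\arabic*)]
\item Every c\`adl\`ag martingale is an It\^o process with zero drift. This is the martingale representation theorem \cite[Theorem III.4.34]{JS}. The integrability of $\zeta$ takes the form \eqref{itoproc} because $\lambda(Z)<\infty$; see \cite[Theorem II.1.33]{JS}.
\item If a scalar It\^o process is a submartingale, its drift is nonnegative a.e. Indeed, after localization, $\EE\int\varphi\alpha\dd s\ge0$ for elementary predictable $\varphi\ge0$, and hence for all bounded predictable $\varphi\ge0$.
\end{enumerate}

\begin{lem}\label{lem:jump}
Let $Y$ be an $\mathbb S^n$-valued It\^o process as in \eqref{itoproc}. If $Y\ge0$, then $Y_-+\zeta\ge0$ a.e. If $Y$ is bounded, then $\zeta$ is essentially bounded.
\end{lem}

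\begin{proof}
We have $Y(T_j-)+\zeta(T_j,Z_j)=Y(T_j)\ge0$. So $N$ does not charge the predictable set on which $Y_-+\zeta\ge0$ fails, and neither does its compensator. For the second claim, apply the first to $cI_n\pm Y$ with $c$ large.
\end{proof}

\section{Open-Loop Solvability}\label{sec:open}

Let $\uip{\cdot}{\cdot}$ and $\|\cdot\|$ be the inner product and norm of $\mathcal U=\mathcal U[0,T]$. Extending controls by zero, we regard $\mathcal U[\sigma,T]$ as a closed subspace of $\mathcal U$. The orthogonal projection onto it is multiplication by $\one_{(\sigma,T]}$.

For $u\in\mathcal U$, let $X^u$ be the state starting from $(0,0)$. Let $\bar X=\bar X^{\sigma,\xi}$ be the uncontrolled state starting from $(\sigma,\xi)$, set equal to zero before $\sigma$. By \eqref{est} and the Riesz theorem, the formulas
\begin{equation}\label{NL}
\begin{aligned}
\uip{\mathcal Nu}{u}&=J(0,0;u),\\
\uip{\mathcal L_\sigma\xi}{u}&=\EE\Big[\ip{G\bar X(T)}{X^u(T)}+\int_0^T\big(\ip{Q\bar X}{X^u}+\ip{S\bar X}{u}\big)\dd s\Big],\qquad u\in\mathcal U,
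\end{aligned}
\end{equation}
define a bounded self-adjoint operator $\mathcal N\ge\varepsilon I$ on $\mathcal U$ and a linear map $\mathcal L_\sigma$ with $\|\mathcal L_\sigma\xi\|^2\le K\EE|\xi|^2$. Note that $\mathcal N$ does not depend on $\sigma$. For $u\in\mathcal U[\sigma,T]$ the solution of \eqref{state} is $\bar X+X^u$, so
\[
J(\sigma,\xi;u)=\uip{\mathcal Nu}{u}+2\uip{\mathcal L_\sigma\xi}{u}+J(\sigma,\xi;0).
\]
By the Lax--Milgram lemma there is a unique minimizer $u^*\in\mathcal U[\sigma,T]$. It is characterized by $\one_{(\sigma,T]}(\mathcal Nu^*+\mathcal L_\sigma\xi)=0$, and so it is linear in $\xi$. For $v\in\mathcal U[\sigma,T]$ we have
$\varepsilon\|v-u^*\|^2\le\uip{\mathcal N(v-u^*)}{v-u^*}=\uip{\mathcal Nv+\mathcal L_\sigma\xi}{v-u^*}$.
This gives the residual bound familiar from Galerkin methods:
\begin{equation}\label{residual}
\varepsilon\|v-u^*\|\le\big\|\one_{(\sigma,T]}(\mathcal Nv+\mathcal L_\sigma\xi)\big\|,\qquad v\in\mathcal U[\sigma,T].
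\end{equation}
Taking $v=0$ and using \eqref{est}, we see that the optimal pair $(X^*,u^*)$ satisfies
\begin{equation}\label{optbound}
\EE\Big[\sup_{\sigma\le s\le T}|X^*(s)|^2+\int_\sigma^T|u^*|^2\dd s\Big]\le K\,\EE|\xi|^2 .
\end{equation}

Let $(\bX^\sigma,\bU^\sigma)$ be the matrices whose columns are the optimal pairs for $(\sigma,e_1),\dots,(\sigma,e_n)$. Define the symmetric matrices $\bL^\sigma(s)$, $s\ge\sigma$, and $P_\sigma$ by
\[
\ip{\bL^\sigma(s)x}{x}=\ip{G\bX^\sigma(T)x}{\bX^\sigma(T)x}+\int_s^T\ell(r,\bX^\sigma x,\bU^\sigma x)\dd r,
\qquad P_\sigma=\EE_\sigma\bL^\sigma(\sigma).
\]

\begin{prop}\label{prop:open}
Let $(\sigma,\xi)$ be an initial pair and let $\tau\in\mathcal T$.
\begin{enumerate}[label=\upshape(\roman*)]
\item The optimal pair for $(\sigma,\xi)$ is $(\bX^\sigma\xi,\bU^\sigma\xi)$.
\item We have $\widehat J(\sigma,\xi;u)\ge\ip{P_\sigma\xi}{\xi}$ for all $u\in\mathcal U[\sigma,T]$, with a.s.\ equality exactly when $u=u^*$.
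\item We have $|P_\sigma|\le K$, and $P_\sigma=P_\tau$ a.s.\ on $\{\sigma=\tau\}$.
\item If $\tau\ge\sigma$, then
\begin{equation}\label{flow}
\bX^\sigma(s)=\bX^\tau(s)\bX^\sigma(\tau)\ \text{ for }s\in[\tau,T],
\qquad \EE_\tau\bL^\sigma(\tau)=\bX^\sigma(\tau)^\top P_\tau\bX^\sigma(\tau).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Let $O\in\mathcal F_\sigma$ and $x\in\mathbb R^n$. Multiplying $(\xi,u)$ by $\one_O$ multiplies the state by $\one_O$.

(i) We have $J(\sigma,\one_O\xi;u)=J(\sigma,\one_O\xi;\one_Ou)+J(\sigma,0;\one_{O^c}u)$. By (H3), the optimal control for $\one_O\xi$ therefore vanishes off $O$. The same holds for $O^c$, so by linearity that control is $\one_Ou^*$. This proves (i) for simple $\xi$. The general case follows by approximation, using \eqref{optbound}.

(ii) By (i), $\widehat J(\sigma,\xi;u^*)=\EE_\sigma\ip{\bL^\sigma(\sigma)\xi}{\xi}=\ip{P_\sigma\xi}{\xi}$. Applying this to $\one_O\xi$, we get
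\[
\EE\big[\one_O\widehat J(\sigma,\xi;u)\big]=J(\sigma,\one_O\xi;\one_Ou)\ge\EE\big[\one_O\ip{P_\sigma\xi}{\xi}\big]
\]
for every $O$, which is the inequality. A control that gives equality minimizes $J$, and so equals $u^*$.

(iii) The optimal cost for $(\sigma,\one_Ox)$ is $\EE[\one_O\ip{P_\sigma x}{x}]$. By \eqref{optbound} its modulus is at most $K\mathbb P(O)|x|^2$, which bounds $P_\sigma$. If $O\subset\{\sigma=\tau\}$, then $O\in\mathcal F_\tau$, and the problems at $(\sigma,\one_Ox)$ and $(\tau,\one_Ox)$ coincide on controls that vanish off $O$. Their optimal costs are thus equal, which gives the second claim.

(iv) The restriction of $\bU^\sigma x$ to $(\tau,T]$ is optimal for $(\tau,\bX^\sigma(\tau)x)$, since otherwise replacing it would lower $J(\sigma,x;\cdot)$. Now apply (i) and (ii) at time $\tau$.
\end{proof}

\section{The Value Flow as an It\^o Process}\label{sec:flow}

\subsection{Invertibility between jumps}\label{sec:inv}

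\begin{lem}\label{lem:cont}
If $(\tau_k)$ is a nondecreasing sequence in $\mathcal T$, then $\bX^{\tau_k}(\tau_{k+1})\to I_n$ in $L^2$.
\end{lem}

\begin{proof}
Put $\tau=\lim_k\tau_k$ and fix $x\in\mathbb R^n$. By \eqref{est},
\[
\EE\sup_{\tau_k\le s\le\tau}|\bar X^{\tau_k,x}(s)-x|^2\le K|x|^2\,\EE[\tau-\tau_k]\to0 .
\]
On $[\tau,T]$, the difference $\bar X^{\tau_k,x}-\bar X^{\tau,x}$ is the uncontrolled state with initial value $\bar X^{\tau_k,x}(\tau)-x$. It follows that this difference tends to zero in $L^2([0,T]\times\Omega)$, and its terminal value tends to zero in $L^2(\Omega)$. By \eqref{NL}, $\mathcal L_{\tau_k}x\to\mathcal L_\tau x$ in $\mathcal U$.

Apply \eqref{residual} at $(\tau_k,x)$ with $v=\bU^\tau x$. Since $\mathcal Nv+\mathcal L_\tau x$ vanishes on $(\tau,T]$,
\[
\varepsilon\|v-\bU^{\tau_k}x\|\le\|\mathcal L_{\tau_k}x-\mathcal L_\tau x\|+\big\|\one_{(\tau_k,\tau]}(\mathcal Nv+\mathcal L_\tau x)\big\|\to0,
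\]
the last term by dominated convergence. As $v=0$ on $[0,\tau]$, we get $\EE\int_{\tau_k}^\tau|\bU^{\tau_k}x|^2\dd s\to0$. Now \eqref{est} on $[\tau_k,\tau]$ gives $\bX^{\tau_k}(\tau_{k+1})x\to x$ in $L^2$.
\end{proof}

For $j\ge0$, put
\[
\sigma_j=T_j\wedge T,\qquad \bX_j=\bX^{\sigma_j},\qquad \mathcal I_j=[T_j,T_{j+1})\cap[0,T].
\]
Almost surely, finitely many of the intervals $\mathcal I_j$ are nonempty, and they partition $[0,T]$. We use the convention $\inf\varnothing=+\infty$.

\begin{prop}\label{prop:inv}
For every $j\ge0$, we have $\inf_{s\in\mathcal I_j}\det\bX_j(s)>0$ a.s.
\end{prop}

\begin{proof}
Let $O$ be the event on which this fails, and put
\[
\tau_k=T\wedge\inf\{s\in[\sigma_j,T]:\det\bX_j(s)\le2^{-k}\}.
\]
On $\mathcal I_j$ the process $\det\bX_j$ is continuous and starts from $1$. Hence, on $O$, we have $\det\bX_j(\tau_k)=2^{-k}$ for all $k$. By \eqref{flow}, $\bX_j(\tau_{k+1})=\bX^{\tau_k}(\tau_{k+1})\bX_j(\tau_k)$. So $\det\bX^{\tau_k}(\tau_{k+1})=\frac12$ on $O$ for all $k$, and Lemma~\ref{lem:cont} forces $\mathbb P(O)=0$.
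\end{proof}

\subsection{A formula for the value matrix}

\begin{prop}\label{prop:ito}
There is a bounded $\mathbb S^n$-valued It\^o process $P$, say
\begin{equation}\label{Pito}
\mathrm dP=\alpha\dd s+\Lambda\dd W+\int_Z\zeta\,\widetilde N(\mathrm ds,\mathrm dz),
\end{equation}
such that $P(\tau)=P_\tau$ a.s.\ for every $\tau\in\mathcal T$. In particular, $P(T)=G$.
\end{prop}

\begin{proof}
For $s\ge\sigma_j$, let
\[
\bV_j(s)=\EE_s\big[\bL^{\sigma_j}(\sigma_j)\big]-\big(\bL^{\sigma_j}(\sigma_j)-\bL^{\sigma_j}(s)\big).
\]
This is a c\`adl\`ag martingale minus an adapted absolutely continuous process, so it is an It\^o process by (F1). By optional sampling, $\bV_j(\tau)=\EE_\tau\bL^{\sigma_j}(\tau)$ for stopping times $\tau\ge\sigma_j$. Using Proposition~\ref{prop:inv}, define
\begin{equation}\label{Pdef}
P(s)=\big(\bX_j(s)^{-1}\big)^\top\,\bV_j(s)\,\bX_j(s)^{-1},\qquad s\in\mathcal I_j .
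\end{equation}
Let $\tau\in\mathcal T$. On $\{\tau\in\mathcal I_j\}$, \eqref{flow} and Proposition~\ref{prop:open}(iii) give $P(\tau)=P_{\tau\vee\sigma_j}=P_\tau$.

On $\mathcal I_j$ the differentials of $\bX_j$ and $\bV_j$ contain only $\mathrm ds$ and $\mathrm dW$ terms, and each path of $\bX_j$ stays in a compact set of invertible matrices. It\^o's formula shows that $P$ is c\`adl\`ag and that
\[
P-\Sigma\ \text{ is a continuous It\^o process, where }\ \Sigma(s)=\sum_{j\ge1:\,T_j\le s}\big(P(T_j)-P(T_j-)\big).
\]
The bound $|P|\le K$ holds at rational times and at $T$, and hence at all times.

It remains to show that $\Sigma$ is an It\^o process. For bounded predictable scalar $\varphi$,
\[
\Big|\EE\int_0^T\varphi\dd\Sigma\Big|\le2K\,\EE\int_0^T|\varphi|\,N(\mathrm ds,Z)=2K\lambda(Z)\,\EE\int_0^T|\varphi|\dd s .
\]
By the Radon--Nikodym theorem, there is a bounded predictable $a$ with $\EE\int_0^T\varphi\dd\Sigma=\EE\int_0^T\varphi a\dd s$ for all such $\varphi$. Thus $\Sigma-\int_0^\cdot a\dd s$ is a martingale, and (F1) applies.
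\end{proof}

\section{The Riccati Equation and the Optimal Feedback}\label{sec:riccati}

\begin{defn}
A solution $(P,\Lambda,\zeta)$ of \eqref{SREJ} is \emph{strongly regular} if $P$ is bounded, adapted, and c\`adl\`ag, $\Lambda\in L^2_{\mathbb F}$, $\zeta\in G^2_{\mathbb F}$, and $\widehat R\ge\delta I_m$ a.e.\ for some constant $\delta>0$. Its \emph{feedback coefficient} is $\Theta=-\widehat R^{-1}\widehat S$. Its \emph{closed-loop equation} is \eqref{state} with $u=\Theta X_-$.
\end{defn}

\begin{thm}[{\cite[Theorem 5.2]{DWXZ}}]\label{thm:main}
Assume \textup{(H1)--(H3)}, and let $(P,\Lambda,\zeta)$ be given by Proposition~\ref{prop:ito}.
\begin{enumerate}[label=\upshape(\roman*)]
\item For every $\sigma\in\mathcal T$ and $\xi\in L^2_{\mathcal F_\sigma}(\Omega;\mathbb R^n)$, the costs $J(\sigma,\xi;\cdot)$ and $\widehat J(\sigma,\xi;\cdot)$ have the same unique minimizer, and $\widehat V(\sigma,\xi)=\ip{P(\sigma)\xi}{\xi}$.
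\item The triple $(P,\Lambda,\zeta)$ is a strongly regular solution of \eqref{SREJ}, with $\widehat R\ge\varepsilon I_m$ a.e. Let $(P',\Lambda',\zeta')$ be any strongly regular solution, with feedback coefficient $\Theta'$.
\begin{itemize}
\item Almost surely, $P'(t)\le P(t)$ for all $t\in[0,T]$.
\item Suppose that, for every initial pair $(t,\xi)$ with $t$ deterministic, its closed-loop equation has a solution $X'$ with $\Theta'X'_-\in\mathcal U[t,T]$. Then $(P',\Lambda',\zeta')=(P,\Lambda,\zeta)$.
\end{itemize}
\item The coefficient $\Theta=-\widehat R^{-1}\widehat S$ belongs to $L^2_{\mathbb F}$. For every initial pair $(\sigma,\xi)$, the optimal pair satisfies $u^*=\Theta X^*_-$ a.e. Thus $X^*$ solves the closed-loop equation, and, with $K$ independent of $(\sigma,\xi)$,
\[
\EE\Big[\sup_{\sigma\le s\le T}|X^*(s)|^2+\int_\sigma^T|\Theta X^*_-|^2\dd s\Big]\le K\,\EE|\xi|^2 .
\]
\end{enumerate}
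\end{thm}

By (i) and right-continuity, $P$ is the same process as in~\cite{DWXZ}. To any bounded $\mathbb S^n$-valued It\^o process of the form \eqref{Pito} we attach, through \eqref{coeff}, the block matrix
\[
\mathcal H=\begin{pmatrix}\alpha+\Gamma&\widehat S^\top\\ \widehat S&\widehat R\end{pmatrix}\in\mathbb S^{n+m}.
\]
Equation \eqref{SREJ} says that the Schur complement of $\widehat R$ in $\mathcal H$ is zero. The remaining steps are
\[
\mathcal H\ge0\ \Longrightarrow\ \widehat R\ge\varepsilon I_m\ \Longrightarrow\ \text{SRE-J and feedback}\ \Longrightarrow\ \text{Theorem~\ref{thm:main}}.
\]

\subsection{It\^o identity and positivity}

\begin{lem}\label{lem:id}
Let $P'$ be a bounded $\mathbb S^n$-valued It\^o process with block matrix $\mathcal H'$. Let $X$ solve \eqref{state} with $u\in\mathcal U[\sigma,T]$, and let $w$ be the column vector $(X_-,u)$.
\begin{enumerate}[label=\upshape(\roman*)]
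\item On $[\sigma,T]$, the process $Y=\ip{P'X}{X}+\int_\sigma^\cdot\ell(s,X,u)\dd s$ is an It\^o process with drift $\ip{\mathcal H'w}{w}$.
\item If $P'(T)=G$ and $\mathcal H'\ge0$ a.e., then
\begin{equation}\label{square}
J(\sigma,\xi;u)=\EE\ip{P'(\sigma)\xi}{\xi}+\EE\int_\sigma^T\ip{\mathcal H'w}{w}\dd s .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\beta=AX_-+Bu$, $\gamma=CX_-+Du$, and $\kappa=EX_-+Fu$. At an atom of $N$, the process $\ip{P'X}{X}$ jumps to $\ip{(P'_-+\zeta')(X_-+\kappa)}{X_-+\kappa}$. By It\^o's formula, its drift is
\[
\ip{\alpha'X_-}{X_-}+2\ip{P'_-X_-}{\beta}+2\ip{\Lambda'X_-}{\gamma}+\ip{P'_-\gamma}{\gamma}
+\int_Z\big[2\ip{\zeta'X_-}{\kappa}+\ip{(P'_-+\zeta')\kappa}{\kappa}\big]\dd\lambda .
\]
The pathwise integrability required in \eqref{itoproc} holds because $\zeta'$ is bounded, by Lemma~\ref{lem:jump}. Adding $\ell$ and collecting terms gives $\ip{\mathcal H'w}{w}$.

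(ii) Choose stopping times $\nu_k\ge\sigma$ that localize the martingale part of $Y$, increase, and eventually equal $T$ a.s. Then
$\EE Y(\nu_k)=\EE Y(\sigma)+\EE\int_\sigma^{\nu_k}\ip{\mathcal H'w}{w}\dd s$.
By \eqref{est}, $\sup|Y|$ is integrable. Let $k\to\infty$, using dominated convergence on the left and monotone convergence on the right.
\end{proof}

From now on, $P$ is the process of Proposition~\ref{prop:ito} and $\mathcal H$ is its block matrix.

\begin{lem}\label{lem:pos}
We have $\mathcal H\ge0$ and $\widehat R\ge\varepsilon I_m$ a.e.
\end{lem}

\begin{proof}
\emph{Step 1: $\mathcal H\ge0$.}
For rational $t\in[0,T)$ and $(x,v)\in\mathbb Q^{n+m}$, let $X=X^{t,x,v}$ be the state starting from $(t,x)$ under the constant control $v$. Let $t\le r\le s$. Apply Proposition~\ref{prop:open}(ii) at $(r,X(r))$ to the control that equals $v$ until time $s$ and is optimal afterwards. This gives
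\[
\ip{P(r)X(r)}{X(r)}\le\EE_r\Big[\int_r^s\ell(q,X,v)\dd q+\ip{P(s)X(s)}{X(s)}\Big].
\]
So the process $Y$ of Lemma~\ref{lem:id}, formed with $P$, is a submartingale. By (F2),
\[
\Big\langle\mathcal H(s)\binom{X^{t,x,v}(s)}{v},\binom{X^{t,x,v}(s)}{v}\Big\rangle\ge0
\]
a.e.\ on $(t,T]\times\Omega$. By Fubini's theorem, for Lebesgue-almost every $s$ this holds a.s.\ for all rational $(t,x,v)$ with $t<s$. Fix such an $s$ and let $t\uparrow s$. By \eqref{est}, $X^{t,x,v}(s)\to x$ in $L^2$, hence a.s.\ along a subsequence. Therefore $\mathcal H(s)\ge0$ a.s.

\emph{Step 2: the lower bound for $\widehat R$, following~\cite{MLM}.}
Let $0<\eta<\varepsilon$. The problem with $R-\eta I_m$ in place of $R$ satisfies (H1)--(H3) with constant $\varepsilon-\eta$. Mark its objects with the superscript $\eta$. Step~1 gives $\widehat R^\eta\ge0$. Its cost is smaller, so $P^\eta\le P$ at each fixed time a.s., and then at all times by right-continuity. Lemma~\ref{lem:jump}, applied to $P-P^\eta$, yields
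\[
\widehat R=\widehat R^\eta+\eta I_m+D^\top(P_--P^\eta_-)D+\int_ZF^\top\big(P_--P^\eta_-+\zeta-\zeta^\eta\big)F\dd\lambda\ \ge\ \eta I_m\quad\text{a.e.}
\]
Let $\eta\uparrow\varepsilon$ along a sequence.
\end{proof}

\subsection{Identification of the drift}

\begin{lem}\label{lem:drift}
Every optimal pair satisfies $u^*=\Theta X^*_-$ a.e., where $\Theta=-\widehat R^{-1}\widehat S$. Moreover, $(P,\Lambda,\zeta)$ solves \eqref{SREJ}.
\end{lem}

\begin{proof}
The optimal cost for $(\sigma,\xi)$ is $\EE\ip{P(\sigma)\xi}{\xi}$. By \eqref{square}, the vector $w^*=(X^*_-,u^*)$ satisfies $\ip{\mathcal Hw^*}{w^*}=0$ a.e.\ on $(\sigma,T]$. Since $\mathcal H\ge0$, this means $\mathcal Hw^*=0$. The second block row gives $u^*=\Theta X^*_-$, and the first then reads
\[
\big(\alpha+\Gamma-\widehat S^\top\widehat R^{-1}\widehat S\big)X^*_-=0 .
\]
Apply this to the columns of $\bX_j$. By Proposition~\ref{prop:inv}, the matrix in parentheses vanishes a.e.\ on each $\mathcal I_j$, and hence on $[0,T]$.
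\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lem}\label{lem:L2}
We have $\zeta\in G^2_{\mathbb F}$ and $\Lambda,\Theta\in L^2_{\mathbb F}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:jump}, $\zeta$ is bounded. So $\zeta\in G^2_{\mathbb F}$, and $|\Gamma|+|\Theta|\le K(1+|\Lambda|)$ by \eqref{coeff} and Lemma~\ref{lem:pos}. Choose a constant $c$ with $\bar P=P+cI_n\ge0$. Since $\mathcal H\ge0$, we have $\alpha\ge-\Gamma$, and so $\tr(\bar P\alpha)\ge-\tr(\bar P\Gamma)$. The drift of the bounded process $|\bar P|^2$ is therefore
\[
2\tr(\bar P\alpha)+|\Lambda|^2+\int_Z|\zeta|^2\dd\lambda\ \ge\ |\Lambda|^2-K(1+|\Lambda|)\ \ge\ \tfrac12|\Lambda|^2-K .
\]
Taking expectations along a localizing sequence $(\nu_k)$ gives $\EE\int_0^{\nu_k}|\Lambda|^2\dd s\le K$. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:open}(ii) and~\ref{prop:ito}. Part (iii) follows from Lemmas~\ref{lem:drift} and~\ref{lem:L2} and from \eqref{optbound}. We turn to (ii).

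\emph{Existence.} Lemmas~\ref{lem:pos}--\ref{lem:L2} show that $(P,\Lambda,\zeta)$ is a strongly regular solution with $\delta=\varepsilon$.

\emph{Maximality.} For a strongly regular solution $(P',\Lambda',\zeta')$ and $w=(x,u)$, equation \eqref{SREJ} gives
\begin{equation}\label{Hprime}
\ip{\mathcal H'w}{w}=\ip{\widehat R'(u-\Theta'x)}{u-\Theta'x}\ge0 .
\end{equation}
Hence \eqref{square} applies. With $u=u^*$ it gives $\EE\ip{P'(t)\xi}{\xi}\le\EE\ip{P(t)\xi}{\xi}$ for every initial pair $(t,\xi)$. Taking $\xi=\one_Ox$ with $O\in\mathcal F_t$, and using right-continuity, we obtain $P'\le P$ on $[0,T]$ a.s.

\emph{Uniqueness.} If $u'=\Theta'X'_-\in\mathcal U[t,T]$, then $X'$ is the state controlled by $u'$. By \eqref{square} and \eqref{Hprime},
\[
\EE\ip{P'(t)\xi}{\xi}=J(t,\xi;u')\ge\EE\ip{P(t)\xi}{\xi}.
\]
Thus $P'=P$. The integrands of an It\^o process are unique, so $\Lambda'=\Lambda$ and $\zeta'=\zeta$.
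\end{proof}

\section{An Illustrative Example}\label{sec:example}

We show that the SRE-J can have more than one strongly regular solution, even when $R=1$ and $Q,S,G$ vanish. The use of a Brownian rotation is borrowed from \'Emery's matrix-valued strict local martingale and the nonuniqueness examples for linear backward equations in~\cite{JZ,Jac}.

\begin{exam}[Two strongly regular solutions]\label{ex:nonunique}
Let $n=2$, $m=1$, $R=1$, and let all other data except $D$ be zero. Then $J(0,0;u)=\|u\|^2$, and the maximal solution is $(0,0,0)$. We construct a bounded $D$ for which there is a second one.

Put $t_k=T(1-2^{-k})$. Define continuous adapted scalar processes $\rho$ and $\theta$ on $[0,T)$, with $\rho(0)=1$ and $\theta(0)=0$, by the following rules on $[t_k,t_{k+1}]$.
\begin{itemize}
\item For even $k$: $\mathrm d\rho=-h^2\rho\dd s$ and $\mathrm d\theta=h\dd W$, where $h=h_k>0$ is given by $h^2(t_{k+1}-t_k)=\ln2$.
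\item For odd $k$: $\theta$ is constant and $\rho(s)=2\rho(t_k)\,\mathbb P\big(W(t_{k+1})>W(t_k)\mid\mathcal F_s\big)$.
\end{itemize}
So $\rho$ is first halved, and then doubled or sent to zero by a fair coin. Hence $0\le\rho\le1$, and $\rho(t_{2j})$ equals $1$ with probability $2^{-j}$ and $0$ otherwise. In particular, $\rho$ vanishes near $T$ a.s. Set
\[
p=\binom{\cos\theta}{\sin\theta},\qquad q=\binom{-\sin\theta}{\cos\theta},\qquad P'=-\rho\,(I_2+pp^\top),\qquad P'(T)=0 .
\]
Let $D=\sqrt{3/(4\rho)}\;q$ on the even intervals where $\rho>0$, and $D=0$ elsewhere. Since $\rho\ge\frac12$ on those intervals, $D$ is bounded.

On such an interval, $\mathrm d(pp^\top)=h^2(qq^\top-pp^\top)\dd s+h(pq^\top+qp^\top)\dd W$. Using $pp^\top+qq^\top=I_2$, we find
\[
\mathrm dP'=3h^2\rho\,pp^\top\dd s+\Lambda'\dd W,\qquad \Lambda'=-h\rho\,(pq^\top+qp^\top).
\]
Moreover, $\widehat R'=1+D^\top P'D=\frac14$ and $\widehat S'=D^\top\Lambda'=-\frac h2\sqrt{3\rho}\;p^\top$. Therefore $(\widehat S')^\top(\widehat R')^{-1}\widehat S'=3h^2\rho\,pp^\top$, which is the drift of $P'$.

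On all other intervals, $P'$ is a Brownian martingale, $\widehat S'=0$, and $\widehat R'=1$. Finally, $\EE\int_{t_{2j}}^{t_{2j+2}}|\Lambda'|^2\dd s\le K2^{-j}$, so $\Lambda'\in L^2_{\mathbb F}$. Thus $(P',\Lambda',0)$ is a strongly regular solution, and $P'(0)=-\operatorname{diag}(2,1)\ne0$.
\end{exam}

The construction uses only $W$. So for the Brownian equation too, uniqueness requires a restriction beyond strong regularity, such as admissibility of the feedback.

\section{Conclusion}\label{sec:concl}

Under (H1)--(H3), the optimal state matrix cannot degenerate before the next Poisson jump. This follows from the coercivity of the cost and the flow property, before anything is known about the regularity of the value. The classical method of inverting the optimal state therefore survives in the presence of jumps, provided that the state is restarted at each of them, and it yields the full theorem of~\cite{DWXZ}. Example~\ref{ex:nonunique} shows that maximality in that theorem cannot be improved to unconditional uniqueness. Formula \eqref{Pdef} uses the finiteness of $\lambda$, and we have not treated jumps of infinite intensity.

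\begin{thebibliography}{99}

\bibitem{Bis}
J.-M. Bismut.
Linear quadratic optimal stochastic control with random coefficients.
\emph{SIAM J. Control Optim.}, 14:419--444, 1976.

\bibitem{DWXZ}
K. Ding, J. Wen, J. Xiong, and X. Zhang.
Stochastic Riccati equations with jumps for indefinite linear-quadratic control: A stochastic value-flow approach.
arXiv:2605.13204, 2026.

\bibitem{Jac}
J. Jackson.
The reverse H\"older inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems.
arXiv:2202.13886, 2022.

\bibitem{JZ}
J. Jackson and G. \v{Z}itkovi\'c.
Existence and uniqueness for non-Markovian triangular quadratic BSDEs.
arXiv:2101.12302, 2021.

\bibitem{JS}
J. Jacod and A. N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}.
Springer, second edition, 2003.

\bibitem{MLM}
X. Ma, Y. Liu, and Q. Meng.
Recursive stochastic linear-quadratic control with indefinite weights for jump-diffusion systems with random coefficients.
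arXiv:2610.02530, 2026.

\bibitem{MM}
X. Ma and Q. Meng.
Indefinite stochastic LQ optimal control for jump-diffusion systems with random coefficients.
Preprint, 2026. Cited as described in \cite{DWXZ,MLM}.

\bibitem{SXY}
J. Sun, J. Xiong, and J. Yong.
Indefinite stochastic linear-quadratic optimal control problems with random coefficients: Closed-loop representation of open-loop optimal controls.
\emph{Ann. Appl. Probab.}, 31:460--499, 2021.

\bibitem{T03}
S. Tang.
General linear quadratic optimal stochastic control problems with random coefficients: Linear stochastic Hamilton systems and backward stochastic Riccati equations.
\emph{SIAM J. Control Optim.}, 42:53--75, 2003.

\bibitem{T15}
S. Tang.
Dynamic programming for general linear quadratic optimal stochastic control with random coefficients.
\emph{SIAM J. Control Optim.}, 53:1082--1106, 2015.

\bibitem{TL}
S. Tang and X. Li.
Necessary conditions for optimal control of stochastic systems with random jumps.
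\emph{SIAM J. Control Optim.}, 32:1447--1475, 1994.

\bibitem{ZDM}
F. Zhang, Y. Dong, and Q. Meng.
Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients.
\emph{SIAM J. Control Optim.}, 58:393--424, 2020.

\bibitem{ZYM}
F. Zhang, Z. Yang, and Q. Meng.
Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures.
arXiv:2612.01354, 2026.

\end{thebibliography}

\end{document}
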